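# The Risk of Hyperanalytic Denoising on Images with Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperanalytic denoising keeps or discards each wavelet coefficient of a noisy image according to its joint magnitude with the coefficients of several quadrature images. Olhede's risk theorem treats one coefficient with prescribed means. Here the leading term of the total risk is determined for an $N\times N$ piecewise smooth image with curved edges. It has order $N\sqrt{\log N}$ and is an explicit integral along the edges. The Riesz rule strictly improves on hard thresholding, and the hypercomplex rule divides the mean leading constant by a further $\sqrt2$. Riesz transforms of orders up to $n\le\log N$ are then shown to reduce the risk to $O(N\sqrt{(\log N)/n})$. For $n=\lfloor\log N\rfloor$ this is the order of the keep-or-kill oracle. The trade-off is optimal among all rules using as many linear measurements localised in scale. Thresholding square blocks by their energy loses a factor of at least $(\log N)^{1/4}$, whatever the block size.

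## I. Introduction

This paper is concerned with how accurately an image with edges can be recovered from white noise by selecting separable wavelet coefficients. Hard thresholding [2] judges each coefficient by its own size. Olhede [1], extending a 1-D method of Olhede and Walden [3], also consults the coefficients at the same index of the Riesz or hypercomplex transforms of the data.

Theorem 1 of [1] expresses the risk of one such coefficient as a Gaussian integral, as Marron *et al.* [4] had done for hard thresholding. The integral may be smaller or larger than the hard thresholding risk, depending on the vector of means. In [1] those means are calculated for stylised features, with unquantified remainders. The theorem therefore does not decide whether the risk of a whole image is reduced, or by how much.

Related rules have been analysed through their rates. Fryzlewicz [5] proved near-optimal Besov rates for thresholding with one auxiliary coefficient. Block thresholding [6], [7] removes the logarithmic penalty on Besov classes with $p\ge2$, and Cai [9] bounded from below the amount of pooling this requires. The bounds of Chesneau, Fadili and Starck [8] for square blocks in images retain a logarithm when $p<2$, the range relevant to edges. For ordinary thresholding, an upper bound of order $N\sqrt{\log N}$ follows from weak-$\ell^1$ estimates such as those of [10]. Exact risk formulae in 1-D go back to Hall and Patil [11]. We know of no earlier determination of the total risk of a hyperanalytic rule.

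We work with the sampled image and the actual wavelet filters, without a band-pass approximation (section II). After describing the magnitudes generated by an edge (section III-B), we find the leading term of the total risk for all four rules of [1, Theorem 1] (Theorem 1). We next improve the rate by adding higher-order Riesz transforms (Theorem 2). These transforms are known from the steerable wavelets of Unser and co-workers [12], [13]; here they serve only to select coefficients. Matching lower bounds, and the separation from block thresholding, are given in Theorem 3. Their proof uses the constrained-risk argument of Brown and Low [14], in the spirit of [9].

The optimality claims concern the classes of rules specified in section III-D. Wedgelets and curvelets change the representation and attain total risk $N^{2/3}$ up to logarithms; see [15] and the review in [16]. Tree pruning [17] pools information over all scales, and so is not among the rules with few measurements considered here.

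## II. Image Model

### A. Image Structure

Let $N=2^J$ and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. The data are
$$Y_x=q(x/N)+\epsilon_x,\qquad x\in(\mathbb Z/N\mathbb Z)^2,$$
with independent $\mathcal N(0,\sigma^2)$ errors. The image $q$ and the known level $\sigma$ are fixed as $N\to\infty$.

**Definition 1 (Cartoon Images).** A *cartoon* is a finite sum $q=g_0+\sum_i g_i1_{\Omega_i}$, where $g_i\in C^2(\mathbb T^2)$ and the open sets $\Omega_i$ are bounded by pairwise disjoint simple closed $C^2$ curves. Let $\Gamma$ be the union of these curves, with arc length $d\gamma$. At $\gamma\in\partial\Omega_i$, let $\nu(\gamma)$ be the inward unit normal and $\Delta(\gamma)=g_i(\gamma)$ the jump. The cartoon is *generic* if $\Delta\not\equiv0$ and the set where $\nu$ is parallel to a nonzero integer vector has length zero.

The condition on $\nu$ holds whenever the curvature is nonzero almost everywhere.

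We use a real, compactly supported orthonormal scaling function $\phi$ and wavelet $\psi$, with $\int\phi=1$. We assume that they are $C^{1+\beta}$ for some $0<\beta<1$, that $\hat\phi$ has no zero in $[-\frac12,\frac12]$, and that $\psi$ has exactly $M\ge2$ vanishing moments. The least asymmetric filter of length 8 used in [1] qualifies [18].

Let $\Psi_1,\Psi_2,\Psi_3$ be $\psi\otimes\psi$, $\psi\otimes\phi$, $\phi\otimes\psi$. The periodic discrete wavelet transform (DWT) has orthonormal detail vectors $e_\xi$, indexed by
$$\xi=(j,u,k),\qquad 1\le j\le J,\quad u=1,2,3,\quad k\in(\mathbb Z/h^{-1}\mathbb Z)^2,\quad h=2^j/N .$$
Thus $\xi$ has scale $h$ and position $hk\in\mathbb T^2$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the wavelet, $q$, $\sigma$ and fixed parameters. They do not depend on $N$, $\xi$, the number of components, or translations of $q$. All lemmas and proofs take $\sigma=1$, which amounts to replacing $q$ by $q/\sigma$.

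### B. Quadrature Components

A *system* is a list $V_0=1,V_1,\dots,V_L$ of bounded Fourier multipliers that depend only on the angle $\alpha$ of the frequency $f$ and satisfy $V_l(-f)=\overline{V_l(f)}$. On arrays, $V_l$ multiplies the discrete Fourier transform at $f\in[-N/2,N/2]^2$. On the Nyquist lines it is averaged over the representatives of $f$. Its value at $0$ is irrelevant. We use the following systems.

| System | Multipliers besides $V_0$ |
|---|---|
| $\mathsf c$, ordinary | none |
| $\mathsf a$, analytic | $-\operatorname{sgn}f_1\operatorname{sgn}f_2$ |
| $\mathsf r$, Riesz | $-i\cos\alpha,\ -i\sin\alpha$ |
| $\mathsf h$, hypercomplex | $-i\operatorname{sgn}f_1,\ -i\operatorname{sgn}f_2,\ -\operatorname{sgn}f_1\operatorname{sgn}f_2$ |
| $\mathsf r(n)$, Riesz of order $n$ | $(-i)^m\cos m\alpha,\ (-i)^m\sin m\alpha$ for $1\le m\le n$ |

The first four are those of [1]. Note that $\mathsf r(0)=\mathsf c$ and $\mathsf r(1)=\mathsf r$.

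### C. Stochastic Properties of the Components

Collect the DWT coefficients at $\xi$ of the $L+1$ transformed images in a vector $W_\xi=\sigma(\theta_\xi+Z_\xi)$. Here $\theta_\xi$ is deterministic, $Z_\xi$ is centred Gaussian, and $\operatorname{var}Z_{\xi,0}=1$.

**Lemma 1 (Covariance).** *For $\mathsf c,\mathsf a,\mathsf r,\mathsf h$, the covariance of $Z_\xi$ is diagonal with entries at most $1$. For $\mathsf r(n)$ its operator norm is at most $n+1$. When $h\le1/n$, that norm is at most a constant $\kappa_0\ge1$ depending only on the wavelet.*

*Proof:* Appendix C.

## III. Estimation

### A. Defining Estimates

As in [1], the coefficient at $\xi$ is estimated by $W_{\xi,0}1\{|W_\xi|\ge\sigma\lambda\}$. The single scaling coefficient is kept, and inverting the DWT gives $\tilde q$. For a system $s$ the total risk is
$$\mathcal R^{s}(q,\lambda)=\mathrm E\sum_x\big(\tilde q_x-q(x/N)\big)^2=\sigma^2\Big(1+\sum_\xi R_{\theta_\xi}(\lambda)\Big),$$
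where
$$R_\theta(\lambda)=\theta_0^2\,\mathrm P(|\theta+Z|<\lambda)+\mathrm E\big[Z_0^2\,1\{|\theta+Z|\ge\lambda\}\big].\tag{1}$$
The quantity (1) is the subject of [1, Theorem 1].

### B. Magnitudes Generated by an Edge

Write $V(D)$ for the multiplier acting on periodic functions, and set
$$w^V(y)=\int_{\mathbb R^2}(V(D)q)(y+hx)\Psi_u(x)\,dx,\qquad \theta^*_{\xi,l}=2^jw^{V_l}(hk).$$

**Lemma 2 (Discretisation).** *For every cartoon and every system,*
$$\sum_\xi|\theta_\xi-\theta^*_\xi|^2\lesssim N\sup_f\sum_l|V_l(f)|^2 .$$
*In particular, $\sum_\xi(\theta_{\xi,0}-\theta^*_{\xi,0})^2\lesssim N$.*

*Proof:* Appendix A.

The response to a straight edge with normal $\nu$, and its Hilbert transform in $t$, are
$$p=p_{u,\nu}(t)=\int_{x\cdot\nu>-t}\Psi_u(x)\,dx,\qquad \tilde p=\mathcal Hp .$$
For a trigonometric polynomial $V=\sum c_me^{im\alpha}$, put $\|V\|_*=\sum(1+|m|)^3|c_m|$.

**Lemma 3 (Response to an Edge).** *The functions $p,\tilde p$ are continuous in $(t,\nu)$ and are $O((1+|t|)^{-2})$. Let $q$ be a cartoon and $V$ a trigonometric polynomial with $V(-f)=\overline{V(f)}$. With $d=\operatorname{dist}(y,\Gamma)$,*
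$$|w^V(y)|\lesssim\|V\|_*\big[(1+d/h)^{-2}+h^{3/2}\big].\tag{2}$$
*If $h$ is small and $y=\gamma+ht\nu(\gamma)$ with $|t|\le h^{-1/4}$, then*
$$w^V(y)=\Delta(\gamma)\big[\operatorname{Re}V(\nu)\,p(t)-\operatorname{Im}V(\nu)\,\tilde p(t)\big]+O(\|V\|_*h^{1/2}).\tag{3}$$

*Proof:* Appendix B.

Let $m_s$ be the Euclidean norm, over the multipliers of $s$, of the bracket in (3). For $\nu$ off the axes,
$$m_{\mathsf c}=|p|,\qquad m_{\mathsf a}=\sqrt2\,|p|,\qquad m_{\mathsf r}=\sqrt{p^2+\tilde p^2},\qquad m_{\mathsf h}=\sqrt2\,m_{\mathsf r}.$$
The last two are analogues of the line formulae in [1, Lemmas 3–4]. For the higher-order system,
$$m_{\mathsf r(n)}^2=(1+\lfloor n/2\rfloor)p^2+\lceil n/2\rceil\tilde p^2\ \ge\ \tfrac{n+1}2p^2.\tag{4}$$
An edge is thus amplified by a factor of order $\sqrt n$, while the noise in each direction stays bounded by Lemma 1.

Quadrature filters have long tails, so they can also cause noise to be kept far from an edge. The next lemma bounds this cost.

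**Lemma 4 (Number of Large Magnitudes).** *Fix $\delta>0$ and let $\lambda^2\asymp\log N$. The number of $\xi$ with $|\theta_\xi|>\delta\lambda$ is*

1. *$O(N)$ for $\mathsf r(n)$ with $0\le n\le\log N$, for every cartoon;*
2. *$o(N\lambda)$ for $\mathsf a$ and $\mathsf h$, for every generic cartoon.*

**Lemma 5 (Energy Below the Threshold).** *Let $q$ be generic, $s\in\{\mathsf c,\mathsf a,\mathsf r,\mathsf h\}$ and $\lambda^2\asymp\log N$. Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz and vanish on $[2,\infty)$. Then*
$$\sum_\xi\theta_{\xi,0}^2\,\chi\Big(\frac{|\theta_\xi|}\lambda\Big)=N\sum_{u=1}^3\sum_{j\in\mathbb Z}2^j\int_\Gamma\int_{\mathbb R}\Delta^2p^2\,\chi\Big(\frac{2^j|\Delta|m_s}\lambda\Big)dt\,d\gamma+o(N\lambda).$$

*Proofs:* Appendix B.

### C. Risk Calculations

**Lemma 6 (Risk of One Coefficient).** *Let $Z\in\mathbb R^{L+1}$ be centred Gaussian, with $\operatorname{var}Z_0=1$ and covariance of norm at most $\kappa$. For all $\theta$, all $\lambda>0$ and $0<\delta,b<1$,*
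$$R_\theta(\lambda)\ge\Big(1-\frac{\kappa(L+1)}{\delta^2\lambda^2}\Big)\theta_0^2\,1\{|\theta|<(1-\delta)\lambda\},$$
$$R_\theta(\lambda)\le\theta_0^2\,1\{|\theta|<(1+\delta)\lambda\}+\frac{4\kappa}{\delta^2}1\{|\theta|>\delta\lambda\}+\frac{e^{-b(1-\delta)^2\lambda^2/(2\kappa)}}{(1-b)^{(L+3)/2}} .$$

*Proof:* Appendix C.

With the convention $0/0=0$, define
$$B^s(\tau)=\sum_{u=1}^3\sum_{j\in\mathbb Z}2^j\int_\Gamma\int_{\mathbb R}\Delta^2p^2\,1\{2^j|\Delta|m_s<\tau\}\,dt\,d\gamma,\qquad D^s=\sum_{u=1}^3\int_\Gamma\int_{\mathbb R}|\Delta|\frac{p^2}{m_s}\,dt\,d\gamma .$$

**Theorem 1 (The Risk of the Whole Image).** *Let $q$ be a generic cartoon and $s\in\{\mathsf c,\mathsf a,\mathsf r,\mathsf h\}$. Suppose that $\lambda^2=O(\log N)$ and $\liminf\lambda^2/\log N>2$. For every $0<\delta<1$,*
$$NB^s\big((1-\delta)\sigma\lambda\big)-o(N\lambda)\ \le\ \mathcal R^s(q,\lambda)\ \le\ NB^s\big((1+\delta)\sigma\lambda\big)+o(N\lambda).\tag{5}$$
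*Moreover $0<D^s<\infty$, and*
$$B^s(2\tau)=2B^s(\tau),\qquad D^s\le\frac{B^s(\tau)}\tau\le2D^s,\qquad\int_1^2\frac{B^s(\tau)}\tau\frac{d\tau}\tau=D^s.\tag{6}$$

*Proof:* Appendix D.

The universal thresholds of [1] satisfy $\lambda^2\sim4\log N$, so they are covered. The leading constant is periodic in $\log_2(\sigma\lambda)$ because the scales are dyadic. Precisely, suppose that $\sigma\lambda2^{-\lfloor\log_2\sigma\lambda\rfloor}\to\omega$ along a subsequence. Unless $\omega$ is one of the at most countably many jumps of the monotone function $B^s$, (5) gives
$$\frac{\mathcal R^s}{N\sigma\lambda}\longrightarrow \frac{B^s(\omega)}\omega .$$
The mean of this constant over an octave is $D^s/\log2$.

**Corollary 1 (Ordering of the Rules).** *For every generic cartoon,*
$$D^{\mathsf r}<D^{\mathsf c},\qquad D^{\mathsf h}=D^{\mathsf r}/\sqrt2,\qquad D^{\mathsf a}=D^{\mathsf c}/\sqrt2 .$$
*If the four rules use asymptotically equal thresholds as in Theorem 1, then*
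$$\limsup\frac{\mathcal R^{\mathsf r}}{\mathcal R^{\mathsf c}}<1,\qquad\limsup\frac{\mathcal R^{\mathsf h}}{\mathcal R^{\mathsf a}}<1,\qquad\limsup\frac{\mathcal R^{\mathsf h}}{\mathcal R^{\mathsf r}}\le1 .$$

*Proof:* Appendix D.

These four rules differ only in their constants. Adding components changes the rate.

**Theorem 2 (The Risk with Higher-Order Components).** *Fix $C_0\ge48\kappa_0$ and let $\lambda^2=C_0\log N$. For every cartoon, uniformly in $1\le n\le\log N$,*
$$\mathcal R^{\mathsf r(n)}(q,\lambda)\lesssim N\sqrt{\frac{\log N}n}.$$
*In particular, $n=\lfloor\log N\rfloor$ gives risk $O(N)$.*

*Proof:* Appendix D.

The rule needs no knowledge of the edges and takes $O(nN^2\log N)$ operations.

### D. Limits to Further Improvement

Below, $\hat e$ is the unitary discrete Fourier transform of an array $e$, indexed by $f\in(-N/2,N/2]^2$.

**Definition 2 (Classes of Rules).** Fix a constant $A_0$.

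- A rule is *scale-local of width $L$* if it estimates each coefficient $\xi$ by a measurable function of the projection of $Y$ on a non-random space $E_\xi$. This space has dimension at most $L+1$ and consists of zero-sum arrays satisfying
$$\sum_{f\ne0}|hf|^{-3}|\hat e(f)|^2\le A_0\|e\|^2.\tag{7}$$
- A *square-block rule* estimates each coefficient by a measurable function of $W_{\xi,0}$ and the sum of squared coefficients in a non-random square block of its subband containing $\xi$. The block may have any size.
- A *keep-or-kill rule* estimates each coefficient by $W_{\xi,0}$ or by $0$. The choice may depend on all the data, and even on $q$.

**Lemma 7 (Scale-Local Rules).** *For $A_0$ depending only on the wavelet, every rule based on the vectors $W_\xi$ of a system is scale-local of width $L$. For fixed $j_1$ and suitable $A_0$, (7) also holds on the span of all wavelets of levels at most $j+j_1$.*

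*Proof:* Appendix A.

The class therefore includes all systems, blocks of any shape, and parent–child rules.

**Theorem 3 (Lower Bounds).** *Let $q_z$ be the indicator of the disc of radius $1/4$ centred at $z\in\mathbb T^2$. Let $\overline{\mathcal R}$ be the supremum of a rule's total risk over the zero image and the images $q_z$. There is $c>0$ such that, for large $N$:*

1. *every scale-local rule of width $L\le c\log N$ has $\overline{\mathcal R}\ge cN\sqrt{(\log N)/(L+1)}$;*
2. *every square-block rule has $\overline{\mathcal R}\ge cN(\log N)^{1/4}$.*

*Furthermore, on each generic cartoon every keep-or-kill rule has risk $\gtrsim N$.*

*Proof:* Appendix D.

Take $A_0$ as in Lemma 7. For every $L\ge2$, Theorems 2 and 3 show that the smallest $\overline{\mathcal R}$ among scale-local keep-or-kill rules of width $L$ has exact order
$$N\sqrt{1+\frac{\log N}{L}} .$$
This order is attained by $\mathsf r(n)$ with $n=\min(\lfloor L/2\rfloor,\lfloor\log N\rfloor)$.

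## IV. Examples

For a disc of radius $\varrho$ and constant jump $\Delta$,
$$D^s=|\Delta|\varrho\sum_u\int_0^{2\pi}\int_{\mathbb R}\frac{p^2}{m_s}\,dt\,d\alpha ,\qquad \nu=(\cos\alpha,\sin\alpha).$$
The ratios $D^s/D^{\mathsf c}$ then depend only on the wavelet. The ordering $D^{\mathsf h}<D^{\mathsf r}<D^{\mathsf c}$ agrees with the simulations in [1, Table I]. That comparison is qualitative, since those simulations use natural images, three levels and cycle-spinning.

On the discs of Theorem 3, the rule $\mathsf r(n)$ has worst-case risk of smaller order than every square-block rule once $n/\sqrt{\log N}\to\infty$. The reason is geometric. An edge meets only $O(b)$ of the $b^2$ coefficients in a $b\times b$ block, whereas by (4) every order of the Riesz transform responds to it.

## V. Conclusions

On generic cartoons, the gain of the hyperanalytic rules of [1] over hard thresholding is a bounded factor given by an integral along the edges. Higher-order Riesz transforms improve the rate. Among scale-local keep-or-kill rules, order $\log N$ measurements per coefficient are necessary and sufficient to reach the oracle order. We have not optimised the threshold constant in Theorem 2 or analysed cycle-spinning.

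## Appendix A: Digital Implementation

Put $\Phi=\phi\otimes\phi$. For a periodic array $c$, let $Ec(x)=\sum_{y\in\mathbb Z^2}c_y\Phi(x-y)$. This is an isometry into $L^2(\mathbb R^2/N\mathbb Z^2)$. It sends $e_\xi$ to the periodisation $\psi_\xi$ of $2^{-j}\Psi_u(2^{-j}x-k)$. The normalised Fourier coefficient of $Ec$ at $f\in\mathbb Z^2$ is $\hat c(f)\hat\Phi(f/N)$. Hence
$$\hat e_\xi(f)\,\hat\Phi(f/N)=h\,\hat\Psi_u(hf)\,e^{-2\pi ihf\cdot k}.\tag{8}$$

A cartoon satisfies $\|q(\cdot+z)-q\|_2^2\lesssim|z|$. Averaging over $|z|\le1/R$, and then summing over dyadic annuli, gives
$$\sum_{|f|\ge R}|\hat q(f)|^2\lesssim R^{-1},\qquad\sum_{|f|\le R}|f|^2|\hat q(f)|^2\lesssim R.\tag{9}$$

### Proof of Lemma 2

Let $c$ be the sampled image, $q_N=q(\cdot/N)$, and $C_V=\sup\sum_l|V_l|^2$. The integer translates of $\Phi$ sum to one. So $Ec-q_N$ is $O(1)$ on a set of area $O(N)$ around the edges, and $O(1/N)$ elsewhere. Thus $\|Ec-q_N\|^2\lesssim N$. With (9), this shows that the energy of $Ec$ in $|f|_\infty\ge N/2$ is $O(N)$.

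Let $c_l$ be the $l$th transformed array. The Fourier coefficients of $Ec_l$ and $V_l(D)Ec$ agree for $0<|f|_\infty<N/2$. At any other $f\neq0$, their squared differences sum over $l$ to at most $4C_V|\widehat{Ec}(f)|^2$. Modulo constant functions, therefore,
$$\sum_l\|Ec_l-V_l(D)q_N\|^2\lesssim C_VN .$$
Since $\theta_{\xi,l}-\theta^*_{\xi,l}=\langle Ec_l-V_l(D)q_N,\psi_\xi\rangle$, Bessel's inequality finishes the proof. ∎

### Proof of Lemma 7

By (8), there is a small $r_0>0$ such that
$$|\hat e_\xi(f)|^2\asymp h^2|hf_1|^{2M_1}|hf_2|^{2M_2}\qquad(h|f|\le r_0),$$
where $(M_1,M_2)$ is $(M,M)$, $(M,0)$ or $(0,M)$. The other frequencies contribute at most $r_0^{-3}\|e\|^2$ to (7).

A linear combination of the entries of $W_\xi$ is $\langle Y,e\rangle$, where $\hat e=\overline T\hat e_\xi$ and $T$ is constant on rays within this disc. The lattice points of such a ray are $f_0,2f_0,\dots,If_0$, with $hI|f_0|\ge r_0/2$. On them, $|\hat e(mf_0)|^2$ is comparable to a fixed multiple of $m^\mu$, where $\mu=2(M_1+M_2)\ge4$. Now
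$$\sum_{m\le I}(hm|f_0|)^{-3}m^\mu\lesssim(hI|f_0|)^{-3}\sum_{m\le I}m^\mu .$$
Summing over rays proves (7).

Next let $e$ lie in one subband of scale $h'$. Then $\hat e=P\hat e_{\xi'}$, where $P$ is $1/h'$-periodic and $\sum|P|^2=h'^{-2}\|e\|^2$ over a period. Since $|\hat e_{\xi'}(f)|^2\lesssim h'^2|h'f|^4$ for $h'|f|\le r_0$, the left side of (7) is $\lesssim(h'/h)^3\|e\|^2$. The triangle inequality over the subbands with $h'\le2^{j_1}h$ gives the second assertion. ∎

## Appendix B: DWT of Images with Edges

Choose $T_0\ge1$ so that every $\Psi_u$ is supported in $|x|<T_0$. Call $\xi$ *near* if $\operatorname{dist}(hk,\Gamma)\le T_0h$, and *far* otherwise.

For $R\ge1$, at most $O(R/h)$ points $hk$ lie within $Rh$ of $\Gamma$. In particular, level $j$ has $O(N2^{-j})$ near indices. We always have $|\theta^*_{\xi,0}|\lesssim2^j$. For far indices, two vanishing moments give $|\theta^*_{\xi,0}|\lesssim2^jh^2=Nh^3$. By Lemma 2, when $\lambda^2\asymp\log N$,
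$$\sum_{\xi\text{ far}}\min(\theta_{\xi,0}^2,4\lambda^2)\lesssim N+\sum_jh^{-2}\min(N^2h^6,\lambda^2)\lesssim N+\lambda^2(N/\lambda)^{2/3}\lesssim N.\tag{10}$$

### Proof of Lemma 3

For $m\ne0$, the multiplier $e^{im\alpha}$ has principal-value kernel $|m|e^{im\arg x}/(2\pi|x|^2)$, up to a unimodular constant [19, Ch. IV]. Define $K$ by $\hat K=\overline V\hat\Psi_u$. Using the Lipschitz continuity of $\Psi_u$ for bounded $x$, and its two vanishing moments for large $x$, we get
$$|K(x)|\lesssim\|V\|_*(1+|x|)^{-4}.$$
As $\hat K=O(|f|^2)$, the moments of $K$ of orders zero and one vanish. Also $w^V(y)=\int q(y+hx)K(x)\,dx$.

On the disc of radius $d$ about $y$, $q$ equals one of finitely many periodic $C^2$ functions $g$. The first-order Taylor remainder of $g(y+hx)$ is $O(|hx|^{3/2})$ for all $x$. So $g$ contributes $O(\|V\|_*h^{3/2})$, while $q-g$ contributes $O(\int_{|x|\ge d/h}|K|)$. This proves (2).

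For (3), put $R=h^{-1/4}$. For $|x|\le R$,
$$q(y+hx)=\text{const}+\Delta(\gamma)1\{x\cdot\nu>-t\}+O(hR),$$
except in a strip $|t+x\cdot\nu|\lesssim hR^2$. The strip and the region $|x|>R$ each contribute $O(\|V\|_*h^{1/2})$. Hence $w^V(y)=\Delta(\gamma)P(t)+O(\|V\|_*h^{1/2})$, where $P(t)=\int_{x\cdot\nu>-t}K$.

The function $P$ is continuous in $(t,\nu)$, and it is $O(\|V\|_*(1+|t|)^{-2})$ because $\int K=0$. Its derivative has Fourier transform $\hat K(-\omega\nu)=V(\omega\nu)\hat\Psi_u(-\omega\nu)$. Therefore
$$\hat P(\omega)=\big[\operatorname{Re}V(\nu)+i\operatorname{sgn}(\omega)\operatorname{Im}V(\nu)\big]\hat p(\omega),$$
which gives (3). Taking $V=1$, $-i\cos\alpha$ and $-i\sin\alpha$ gives the assertions about $p$ and $\tilde p$. ∎

### Proof of Lemma 4

By Lemma 2, only $O(N)$ indices have $|\theta_\xi-\theta^*_\xi|>\delta\lambda/2$. It remains to count those with $|\theta^*_\xi|>\delta\lambda/2$.

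*Part 1.* Let $d=\operatorname{dist}(hk,\Gamma)$. If $2^j\le N^{1/4}$, then (2)–(4) give
$$|\theta^*_\xi|\lesssim2^j\sqrt{n+1}\,(1+d/h)^{-2}+(n+1)^4N^{-1/8}.$$
A counted index thus has $d/h\lesssim2^{j/2}$, and level $j$ has $O(N2^{-j/2})$ such indices.

If $N^{1/4}<2^j\le N^{11/20}$, then $2^jh^{3/2}\le N^{-1/8}$. Now (2) forces $d/h\lesssim(n+1)^22^{j/2}$, so these levels contribute $O((n+1)^2N^{7/8})$. The remaining levels contain only $O(N^{9/10})$ indices. The total is $O(N)$.

*Part 2.* Fix $u$ and a hypercomplex multiplier $V$, and let $n(h,t)=\#\{k:|w^V(hk)|>t\}$. We prove
$$ht\,n(h,t)\lesssim1,\qquad\text{and}\qquad ht\,n(h,t)\to0\quad\text{as }(h,t)\to(0,0).\tag{11}$$
This suffices. Take $t=\delta\lambda2^{-j}/4$, so that $1/(ht)\asymp N/\lambda$. Given $\eta>0$, all but $O_\eta(\log\lambda)$ of the $J\lesssim\lambda^2$ levels have $ht\,n(h,t)\le\eta$. The total count is then $\lesssim\eta N\lambda+O_\eta(N\lambda^{-1}\log\lambda)$.

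One factor of $\Psi_u$ is $\psi$; by symmetry, let it be the first. Its compactly supported primitive $\psi_1$ has mean zero. Integration by parts gives $w^V(hk)=\pm h^{-1}T\mu(k)$, where $\mu=\partial_1q$ is a finite measure and
$$T\mu(k)=\int_{\mathbb T^2}\mathcal A^{\rm per}(x_1/h-k_1)\,\mathcal B(x_2/h-k_2)\,d\mu(x).$$
Here $\mathcal A$ is $\psi_1$ or $\mathcal H\psi_1$, and periodisation has period $1/h$. The function $\mathcal B$ is the periodisation of $\phi$ or $\psi$, or its conjugate function. With $\langle x\rangle=1+\operatorname{dist}(x,h^{-1}\mathbb Z)$, the Hilbert and cotangent kernels and the $C^{1+\beta}$ hypothesis give, uniformly in $h$,
$$|\mathcal A(z)|\lesssim(1+|z|)^{-2},\qquad\int\mathcal A=0,\qquad|\mathcal B(x)|\lesssim\langle x\rangle^{-1},\qquad|\mathcal B'(x)|\lesssim\langle x\rangle^{-2}.$$

Kolmogorov's theorem [20] states that the conjugate of $g\in L^1$ exceeds $t$ in modulus on a set of measure $O(\|g\|_1/t)$. For a measure $\rho$ on $\mathbb R/h^{-1}\mathbb Z$, the function $F(y)=\int\mathcal B(x-y)\,d\rho(x)$ therefore satisfies $|\{|F|>t\}|\lesssim\|\rho\|/t$. Also $\|F'\|_1\lesssim\|\rho\|$. If $|F(k)|>t$, then either $|F|>t/2$ on $[k,k+1]$ or $\int_k^{k+1}|F'|\ge t/2$. So the weak bound also holds for counting measure on the integers. Apply it for each $k_1$ and sum, using the decay of $\mathcal A$. For every finite measure $\mu'$ this yields
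$$\#\{k:|T\mu'(k)|>t\}\lesssim\|\mu'\|/t.\tag{12}$$
The first half of (11) follows.

Since $\nu_2\ne0$ almost everywhere on $\Gamma$, the measure $\mu$ is within $\eta$ in total variation of a finite sum of measures of two kinds. The first kind is $g(x)\,dx$. The second is $g(x_1)\,dx_1$ carried by a Lipschitz graph $x_2=\zeta(x_1)$. In both, $g$ is periodic and $C^1$. As $\int\mathcal A=0$ and $\int|z|^{1/2}|\mathcal A|<\infty$,
$$\int\mathcal A^{\rm per}(x_1/h-k_1)\,g\,dx_1=O(h^{3/2}).$$
So $T$ maps a measure of the first kind to an array of $\ell^1$ norm $O(h^{1/2}\log(2/h))=O(h^{1/4})$.

For the second kind, replace $\zeta(x_1)$ by $\zeta(hk_1)$. The resulting array obeys the same $\ell^1$ bound. With $v=\zeta(hk_1)/h$, the error of this replacement is at most a constant times
$$h\int_{\mathbb R}|\mathcal A(z)|\,\big|\mathcal B(v+\ell_z-k_2)-\mathcal B(v-k_2)\big|\,dz,\qquad|\ell_z|\lesssim|z| .$$
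For $R\ge2$, discard the $O(R/h)$ indices with $\langle v-k_2\rangle\le R$. The sum of the differences over the remaining $k_2$ is $O(|z|/R)$ if $|\ell_z|\le R/2$. It is always $O(\log(2+|z|))$. Integrating in $z$ and summing over $k_1$ bounds the remaining $\ell^1$ norm by $O(R^{-1}\log R)=O(R^{-1/2})$.

Use Markov's inequality for the approximating measures and (12) for the remainder. This gives
$$ht\,n(h,t)\lesssim\eta+C_\eta\big(Rt+R^{-1/2}+h^{1/4}\big).$$
Let $(h,t)\to(0,0)$, then $R\to\infty$, then $\eta\to0$. This proves (11). ∎

**Lemma 8 (Equidistribution Along an Edge).** *Let $q$ be generic and let $G$ be continuous on $\Gamma\times\mathbb R$, vanishing for $|t|\ge T_0$. For small $h$, write the near grid points as $hk=\gamma_k+ht_k\nu(\gamma_k)$. Then*
$$h\sum_kG(\gamma_k,t_k)\to\int_\Gamma\int_{\mathbb R}G\,dt\,d\gamma\qquad(h\to0),$$
*uniformly over translates of $\Gamma$ and over families of $G$ that are compact in the supremum norm.*

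*Proof:* Fix $R\ge1$. By Fubini's theorem, the left side is $\int_\Gamma R^{-1}\sum'G(\gamma_k,t_k)\,d\gamma$, where $\sum'$ runs over the $\gamma_k$ within arc length $Rh/2$ of $\gamma$.

Choose $\zeta\in C_c(\mathbb R)$ with integral one. With $\nu=\nu(\gamma)$, put
$$\Theta_\gamma(y)=\sum_{k\in\mathbb Z^2}G\big(\gamma,(k-y)\cdot\nu\big)\,\zeta\big((k-y)\cdot\nu^\perp\big).$$
This is continuous on $\mathbb T^2$ and has mean $\int G(\gamma,t)\,dt$. After magnification by $1/h$, the normal coordinates along the arc differ from linear ones by $O(hR^2)$. Only $O(1)$ contributing lattice points lie within a bounded distance of its ends. Hence, uniformly in $\gamma$,
$$\frac1R{\sum}'G(\gamma_k,t_k)=\frac1R\int_{-R/2}^{R/2}\Theta_\gamma(\gamma/h+r\nu^\perp)\,dr+O(1/R)+o(1).$$

By Weyl's theorem, averages of a continuous function along an irrational linear flow on $\mathbb T^2$ converge to its mean, uniformly in the starting point. This applies for almost every $\gamma$. Bound the error by its supremum over starting points, let $h\to0$, and then let $R\to\infty$ using dominated convergence. The bound is unaffected by translation. Uniformity in $G$ follows because the functionals are uniformly bounded. ∎

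### Proof of Lemma 5

Put $F(\theta)=\theta_0^2\chi(|\theta|/\lambda)$. Then $F\le\min(\theta_0^2,4\lambda^2)$, and
$$|F(\theta)-F(\theta')|\lesssim|\theta-\theta'|\,(|\theta|+|\theta'|).\tag{13}$$

*Step 1: reduction to finitely many levels.* Far indices contribute $O(N)$ by (10). Fix $A>1$. By Lemma 2, the near indices with $2^j\notin[\lambda/A,A\lambda]$ contribute at most a constant times
$$N+\sum_{2^j\notin[\lambda/A,A\lambda]}N2^{-j}\min(4^j,\lambda^2)\lesssim N+N\lambda/A .$$
Since $m_s\ge|p|$ and $p=0$ for $|t|\ge T_0$, the corresponding terms on the right of the lemma are also $O(N\lambda/A)$. It therefore suffices to compare the two sides at each level with $2^j/\lambda\in[1/A,A]$.

*Step 2: smoothing the multipliers.* Let $\eta>0$ be small. If $V_l$ is a trigonometric polynomial, set $V'_l=V_l$. Otherwise let $V'_l$ be a Fejér mean of $V_l$ with $|V_l-V'_l|\le\eta$ at all angles farther than $\eta$ from the axes. In both cases $|V'_l|\le1$. We claim that
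$$\varepsilon(\eta):=\limsup_{h\to0}\,h\sum_{u,l,k}|w^{V_l-V'_l}(hk)|^2\to0\qquad(\eta\to0).\tag{14}$$

For $g\in L^2(\mathbb T^2)$, let $S(g)=h^2\sum_k|\int g(hk+hx)\Psi_u(x)\,dx|^2$. Bessel's and Poincaré's inequalities give $S(g)\le\|g\|^2$ and $S(g)\lesssim h^2\|\nabla g\|^2$.

Split $g=(V_l-V'_l)(D)q$ by frequency, with $0<b<1$ fixed. By (9), the parts with $|f|<b/h$ or $|f|>1/(bh)$ contribute $O(bh)$ to $S$. The part of the remaining annulus farther than $\eta$ from the axes contributes $O(\eta^2h/b)$.

Consider the part within angle $\eta$ of the $f_1$-axis; the other axis is symmetric. There $|\hat q(f)|\lesssim(h/b)|\hat\mu(f)|$, with $\mu=\partial_1q$. Also $|f_i|\le1/\ell_i$, where $\ell_1=bh$ and $\ell_2=bh/\eta$. For any finite measure $\mu'$, Plancherel's theorem applied to its convolution with the indicator of a small rectangle gives
$$\sum_{|f_i|\le1/\ell_i}|\hat\mu'(f)|^2\lesssim\frac1{\ell_1\ell_2}\int|\mu'|\big(x+[-\ell_1,\ell_1]\times[-\ell_2,\ell_2]\big)\,d|\mu'|(x).$$
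Let $\Gamma_\eta=\{|\nu_2|<\sqrt\eta\}$, and split $\mu$ into three parts.

- Its bounded density contributes $O(1)$ to the sum, by Plancherel's theorem.
- For small $h$, a rectangle centred on $\Gamma\setminus\Gamma_\eta$ contains length $O(\ell_1/\sqrt\eta)$ of $\Gamma$. So the part on $\Gamma\setminus\Gamma_\eta$ contributes $O(\sqrt\eta/(bh))$.
- For the part on $\Gamma_\eta$, enlarge the frequency box by taking $\ell_2=\ell_1$. This part contributes $O(|\Gamma_\eta|/(bh))$.

The sector thus contributes $O(hb^{-3}(h+\sqrt\eta+|\Gamma_\eta|))$ to $S$. Genericity gives $|\Gamma_\eta|\to0$. Letting $h\to0$, then $\eta\to0$, then $b\to0$ proves (14).

*Step 3: summation.* For a near index, let $\theta'_\xi$ be $2^j$ times the vector of main terms in (3) for the multipliers $V'_l$. Write $|\theta'_\xi|=2^j|\Delta|m'$. At a level retained in Step 1 we have $2^j\to\infty$ and $h\to0$. Lemmas 2 and 3 and (14) give
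$$\sum_{\rm near}|\theta'_\xi|^2\lesssim N2^j,\qquad\sum_{\rm near}|\theta_\xi-\theta'_\xi|^2\lesssim N2^j\big(\varepsilon(\eta)+o(1)\big).$$
By (13) and Cauchy–Schwarz, replacing $\theta_\xi$ by $\theta'_\xi$ costs $O(N2^j(\sqrt{\varepsilon(\eta)}+o(1)))$. By Lemma 8, uniformly in $2^j/\lambda\in[1/A,A]$,
$$\sum_{\rm near}F(\theta'_\xi)=N2^j\Big[\sum_u\int_\Gamma\int_{\mathbb R}\Delta^2p^2\chi(2^j|\Delta|m'/\lambda)\,dt\,d\gamma+o(1)\Big].$$
Finally, $m'\to m_s$ boundedly and almost everywhere as $\eta\to0$, and $\chi$ is Lipschitz. Let $N\to\infty$, then $\eta\to0$, then $A\to\infty$. ∎

## Appendix C: Statistics of the Normal Vector

### Proof of Lemma 1

The covariance of components $l$ and $l'$ is $\sum_fV_l\overline{V_{l'}}|\hat e_\xi|^2$, with the discrete multipliers. As $e_\xi$ is real and separable, $|\hat e_\xi|^2$ is even in each coordinate. In each of the first four systems, the multipliers are bounded by one and have distinct pairs of parities. This proves the first assertion. For $\mathsf r(n)$, the trace of the covariance is at most $n+1$.

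For the uniform bound we use Gallagher's large sieve argument [21]. Let $c$ be a unit vector and $T=\sum c_lV_l$. On the circle, $\|T\|_2\lesssim1$ and $\|T'\|_2\lesssim n$. By (8) and the assumptions on the wavelet,
$$\operatorname{var}(c\cdot Z_\xi)\lesssim\sum_{f\in\mathbb Z^2\setminus0}|T(f)|^2\,h^2(1+h|f|)^{-2-2\beta}.$$
Divide the circle into $n$ equal arcs $I$. Each corresponding sector contains $O(R^2/n+R)$ lattice points with $|f|\le R$, for $R\ge1$. Summing over the radii $R=2^m/h$, $m\ge0$, shows that each sector has weight $O(1/n+h)=O(1/n)$. Moreover
$$\sum_I\sup_I|T|^2\le\frac n{2\pi}\int|T|^2+2\int|TT'|\lesssim n .$$
The variance is therefore $O(1)$. ∎

### Proof of Lemma 6

If $|\theta|<(1-\delta)\lambda$, the coefficient is killed whenever $|Z|\le\delta\lambda$. Markov's inequality gives the lower bound.

If $|\theta|\ge(1+\delta)\lambda$, killing requires $Z\cdot\theta/|\theta|\le-\delta|\theta|/2$. The first term of (1) is then at most $|\theta|^2e^{-\delta^2|\theta|^2/(8\kappa)}\le3\kappa/\delta^2$. Otherwise it is at most $\theta_0^2$.

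The second term of (1) is at most $1\le\kappa$. If $|\theta|\le\delta\lambda$, keeping requires $|Z|\ge(1-\delta)\lambda$. Represent $Z$ as a linear image of a standard normal $X\in\mathbb R^{L+1}$, with $Z_0=X_0$ and $|Z|^2\le\kappa|X|^2$. The second term is then at most
$$e^{-b(1-\delta)^2\lambda^2/(2\kappa)}\,\mathrm E\big[X_0^2e^{b|X|^2/2}\big],$$
and this expectation equals $(1-b)^{-(L+3)/2}$. ∎

## Appendix D: Risk Calculations

### Proof of Theorem 1

Since $B^s$ is monotone, it suffices to treat small $\delta$. Sum Lemma 6 over $\xi$, with $\kappa=1$ by Lemma 1. For small $\delta$ and $b$ close to one, the exponential terms sum to $o(N)$, because $\liminf\lambda^2/\log N>2$. The counting terms sum to $o(N\lambda)$ by Lemma 4.

For the upper bound, apply Lemma 5 with $1_{[0,1+\delta)}\le\chi\le1_{[0,1+2\delta)}$. For the lower bound, take $1_{[0,1-2\delta)}\le\chi\le1_{[0,1-\delta)}$. This proves (5), after renaming $\delta$.

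The first identity in (6) is a shift of $j$. The two bounds follow from $X\le\sum_{2^j<X}2^j<2X$. The integral identity follows from
$$\sum_{j\in\mathbb Z}2^j\int_1^21\{2^jv<\tau\}\frac{d\tau}{\tau^2}=\int_v^\infty\frac{dx}{x^2}=\frac1v .$$
We have $D^s<\infty$ because $p^2/m_s\le|p|$. For $\nu$ off the axes, $\hat\Psi_u(-\omega\nu)$ is a product of two nonzero entire functions of $\omega$. Hence $p_{u,\nu}\not\equiv0$, and $D^s>0$. ∎

### Proof of Corollary 1

The formulae for $m_s$ give $B^{\mathsf h}(\tau)=B^{\mathsf r}(\tau/\sqrt2)$ and $B^{\mathsf a}(\tau)=B^{\mathsf c}(\tau/\sqrt2)$, together with the two identities for $D^s$.

Pass to any subsequence on which $\sigma\lambda2^{-\lfloor\log_2\sigma\lambda\rfloor}\to\omega\in[1,2]$. By (5) and the left continuity of $B^s$, the limit points of $\mathcal R^s/(N\sigma\lambda)$ lie between $B^s(\omega)/\omega$ and $B^s(\omega+)/\omega$. All the remaining assertions therefore follow once we show
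$$B^{\mathsf r}(\omega+)<B^{\mathsf c}(\omega)\qquad\text{for every }\omega>0.\tag{15}$$

Fix $u$ and a point $\gamma$ with $\Delta\ne0$ and $\nu$ off the axes. The function $U=p+i\tilde p$ extends to a nonconstant holomorphic function in the upper half-plane. It is continuous up to the boundary and vanishes at infinity.

The two sides of (15) integrate the same weight over $\{2^j|\Delta U|\le\omega\}$ and $\{2^j|\Delta p|<\omega\}$, respectively. At a point of the first set outside the second, $U=\pm\omega/(2^j|\Delta|)$. Such $t$ form a null set, since a nonconstant bounded holomorphic function cannot have a constant boundary value on a set of positive measure. This gives the weak inequality in (15).

For strictness we claim that $|U(t)|>2|p(t)|>0$ for some $t$. Otherwise all boundary values of $U$ lie in
$$X=\{z:|z|\le2|\operatorname{Re}z|\}\cup i\mathbb R .$$
By the open mapping theorem, the bounded image of $U$ has its boundary in $X$. Each component of $\mathbb C\setminus X$ is unbounded, so the image misses it. Being open and connected, the image lies in one of the two open cones of $X$. Then $p$ does not change sign. This is impossible, because $p\not\equiv0$ and two vanishing moments give $\int p=0$.

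At such a $t$, some $j\in\mathbb Z$ satisfies $0<2^j|\Delta p|<\omega<2^j|\Delta U|$. These inequalities persist in a neighbourhood of $(\gamma,t)$, which proves (15). ∎

### Proof of Theorem 2

Use Lemma 6 with $\delta=b=1/2$ and $L=2n$. There are $O(n^2)$ indices with $h>1/n$. Taking $\kappa=n+1$, each has risk $O(\lambda^2+n+2^n)$. As $2^n\le N^{\log2}$, their total is $o(N)$.

For the other indices take $\kappa=\kappa_0$. The exponential terms sum to at most $N^2\cdot2^{n+3/2}N^{-3}=O(1)$. The counting terms sum to $O(N)$ by Lemma 4.

It remains to bound $\sum\theta_{\xi,0}^21\{|\theta_\xi|<2\lambda\}$. Far indices contribute $O(N)$ by (10). Near indices with $2^j>N^{1/4}$ contribute $O(\lambda^2N^{3/4})$. For the other near indices, (3) and (4) give
$$|\theta^*_{\xi,0}|\le\sqrt{\frac2{n+1}}\,|\theta^*_\xi|+O(n^4N^{-1/8}).$$
Put $\Lambda=\lambda/\sqrt{n+1}\ge1$. When $|\theta_\xi|<2\lambda$, it follows that
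$$\theta_{\xi,0}^2\lesssim\min(4^j,\Lambda^2)+\frac{|\theta_\xi-\theta^*_\xi|^2}{n+1}+(\theta_{\xi,0}-\theta^*_{\xi,0})^2 .$$
By Lemma 2 the last two terms sum to $O(N)$. The first sums to at most a constant times $\sum_jN2^{-j}\min(4^j,\Lambda^2)\lesssim N\Lambda$. ∎

### Proof of Theorem 3

For a generic cartoon, Lemmas 3 and 8 show that $\sum(\theta^*_{\xi,0})^2\gtrsim N2^j$ over level $j$ when $h$ is small. By Lemma 2, there is a fixed $j_0$ such that, for large $N$,
$$\sum_{\xi\text{ at level }j}\theta_{\xi,0}^2\gtrsim N2^j\qquad(2^{j_0}\le2^j\le\log N).\tag{16}$$
This holds uniformly over translates. Also $|\theta_{\xi,0}|\lesssim2^j$, since $e_\xi$ is a unit vector supported on $O(4^j)$ pixels.

*Keep-or-kill rules.* The loss at $\xi$ is at least $\min(\theta_{\xi,0}^2,Z_{\xi,0}^2)$. At level $j_0$ the means are bounded, so the expected loss is $\gtrsim\theta_{\xi,0}^2$. Now apply (16).

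*A common bound for parts 1 and 2.* We may assume that the risk at the zero image is at most $N^{3/2}$. Call $\xi$ *bad* if its risk there exceeds $N^{-1/4}$. There are at most $N^{7/4}$ bad indices.

Fix a level as in (16), and let $z$ be uniform on $\mathbb T^2$. The coefficient $\theta_{\xi,0}$ of $q_z$ is nonzero with probability $O(h)$. Thus the bad indices carry expected energy $O(N^{7/4}4^jh)=o(N)$.

Let $S_\xi$ be the statistic on which the estimate of coefficient $\xi$ is based. Let $e^{T_\xi(z)}$ be the second moment, under the zero image, of the likelihood ratio of $S_\xi$ for $q_z$ against zero. Suppose that $\xi$ is not bad and $T_\xi\le\frac18\log N$. By Cauchy–Schwarz, the mean of the estimate under $q_z$ has modulus at most $N^{-1/8}e^{T_\xi/2}\le N^{-1/16}$. Its risk is then at least
$$\tfrac12\theta_{\xi,0}^2-N^{-1/8}1\{\theta_{\xi,0}\ne0\}.$$
Summing over the level and averaging over $z$ gives
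$$\overline{\mathcal R}\ge c_1N2^j-C\,4^j\sum_{\xi\text{ at level }j}\mathrm P_z\big(T_\xi>\tfrac18\log N\big)-o(N).\tag{17}$$

*Part 1.* Here $T_\xi$ is the squared norm of the projection of the sampled $q_z$ on $E_\xi$. The Fourier coefficients of a disc are $O(|f|^{-3/2})$. For a unit vector $e\in E_\xi$, Parseval's identity in $z$ and (7) give
$$\mathrm E_z\Big|\sum_xe_xq_z(x/N)\Big|^2\lesssim N^2\sum_{f\ne0}|\hat e(f)|^2\sum_{m\in\mathbb Z^2}|f+Nm|^{-3}\lesssim N^2\sum_{f\ne0}\frac{|\hat e(f)|^2}{|f|^3}\lesssim N^2h^3 .$$
Thus $\mathrm E_zT_\xi\lesssim(L+1)N^2h^3$. The level has $3h^{-2}$ indices, so Markov's inequality turns (17) into
$$\overline{\mathcal R}\ge N2^j\Big(c_1-\frac{C'(L+1)4^j}{\log N}\Big)-o(N).$$
Choose the largest $j$ for which the bracket is at least $c_1/2$. If $c$ is small and $L\le c\log N$, then $j\ge j_0$. Also $2^j\asymp\sqrt{(\log N)/(L+1)}$, which proves part 1.

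*Part 2.* Suppose the block has side $b\ge2$. Let $\varrho$ be the norm of the mean of its other $d=b^2-1$ coefficients. The circle meets the supports of $O(b)$ members of the block, so $\varrho^2\lesssim b4^j$.

The law of $S_\xi$ is unchanged if that mean is replaced by a random vector $v$, uniform on the sphere of radius $\varrho$ in $\mathbb R^d$. Let $v'$ be an independent copy. Passing to a statistic cannot increase the second moment of a likelihood ratio, so
$$e^{T_\xi}\le e^{\theta_{\xi,0}^2}\,\mathrm Ee^{v\cdot v'}\le\exp\Big(\theta_{\xi,0}^2+\frac{\varrho^4}{2d}\Big).$$
The last step holds because the even moments of a coordinate on the unit sphere are at most those of $\mathcal N(0,1/d)$. Hence $T_\xi\le C''16^j$, uniformly in $b$. The same bound holds for $b=1$, where $T_\xi=\theta_{\xi,0}^2$.

Choose the largest $j$ with $C''16^j\le\frac18\log N$. The sum in (17) then vanishes, and $2^j\asymp(\log N)^{1/4}$. ∎
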